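\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\textbf{\Large How to Find a Characteristic-Dependent Linear Rank Inequality in 20 Variables for Every Set of Primes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear inequality between ranks of subspaces can hold in some field characteristics and fail in the others. Known constructions single out the primes that divide an integer $t$, or those that do not, with a number of variables that grows with $t$. We show that $18$ variables suffice for both purposes and for every $t$, with integer coefficients of size $O(t^2)$. With real coefficients and $20$ variables, every set of primes is exactly the set of positive characteristics in which some inequality holds. We also determine which sets occur with integer coefficients, and show that a bounded number of variables suffices for all of them.
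\end{abstract}

\section{Introduction}

In a \emph{linear secret sharing scheme}, the secret and the shares can be regarded as subspaces of a vector space, and their sizes as dimensions. The same is true of the messages of a \emph{linear network code}. Limits on the efficiency of such protocols are therefore obtained from \emph{linear rank inequalities}, the linear inequalities satisfied by dimensions of sums of subspaces. Since the efficiency may change with the field, one also needs \emph{characteristic-dependent linear rank inequalities}, which hold in some characteristics only. Two basic questions are which sets of characteristics an inequality can single out, and how many variables it needs to do so.

With five variables the characteristic plays no role \cite{DFZ5}. Inequalities in seven variables that separate characteristic $2$ from the others were found in \cite{BKL,DFZ}, and characteristic $3$ was treated in \cite{DEFZ}. Freiling \cite{Fr} obtained an inequality for each finite or co-finite set of primes, and other constructions for these sets appear in \cite{DR,PS1,PS2}. Our starting point is the main theorem of Pe\~na-Macias \cite{PM}. From an $m\times m$ binary matrix with no all-one column and determinant $\pm t$, $t>1$, it produces one inequality for the characteristics that divide $t$ and one for those that do not. They have more than $m$ variables, and $t\le m^{m/2}$ by Hadamard's bound, so a fixed number of variables reaches only finitely many primes. The recent inequalities of \cite{PSL} also have a number of variables that grows with $t$.

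It is now known that a fixed number of variables allows complicated behavior. The cone of linear rank inequalities is not polyhedral for $20$ or more variables \cite{NP}, and validity is undecidable for a sufficiently large fixed number of variables \cite{Und}; see also \cite{Univ} for linear images of rank cones. These statements are the same over every field. Our subject is the way in which validity varies with the field.

\medskip
\textbf{Contributions.} We strengthen the theorem of \cite{PM} in two respects (Theorem \ref{thm:main} and Corollary \ref{cor:all}).
\begin{itemize}
\item For every positive integer $t$ there are two inequalities in $18$ variables, with integer coefficients of size $O(t^2)$. One holds exactly when the characteristic divides $t$, and the other exactly when it does not.
\item For every set $P$ of primes, not necessarily finite or co-finite, there is an inequality in $20$ variables that holds over a finite field exactly when its characteristic is in $P$. The coefficients are real numbers, as the definition in \cite{PM} allows.
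\end{itemize}
This gives a complete list of the sets of characteristics that inequalities can single out, both for real and for integer coefficients. In the integer case the number of variables is again bounded, by a constant that we do not compute. The integer list coincides with the list of skew characteristic sets of matroids found by Chen, Li and Wang \cite{CLW}; in that setting the number of elements cannot be bounded.

We first impose conditions on auxiliary subspaces so that certain ranks satisfy a recursion. The recursion is a contraction, so these ranks equal infinite series up to an error that is linear in the failure of the conditions. A secret sharing scheme then stores all the auxiliary subspaces in a few shares. Several ingredients are borrowed. The removal of conditions by deleting vectors comes from \cite{BKL} and is used in \cite{PS1,PM}. The encoding of operators by subspaces is von Staudt's, and an approximate version of it is used in \cite{KY}. The coefficients of our series are those of a weighted automaton \cite{Sch}, and the sharing scheme is that of \cite{BL}. Ranks given by geometrically weighted series that depend on the characteristic occur in the work of Grabowski and Schick on homology gradients \cite{GS}. We count with the familiar relation $ha=a(h+1)$, a form of which is also used in \cite{CLW}.

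\medskip
\textbf{Organization of the work.} Section 2 fixes notation and explains how to measure the failure of a condition on subspaces. Section 3 uses secret sharing to reduce the number of variables. Section 4 builds the inequalities and ends with the main theorem. Section 5 derives the classification results.

\section{Information Theory}

All vector spaces have finite dimension, and fields need not be finite. The zero subspace is $O$. For subspaces $A_1,\dots,A_n$ of a vector space and $S\subseteq[n]=\{1,\dots,n\}$, put $A_S=\sum_{i\in S}A_i$. We use the entropy notation
\begin{gather*}
\HH(A)=\dim A,\qquad \HH(A,B)=\dim(A+B),\\
\II(A;B)=\dim(A\cap B),\qquad \HH(A\mid B)=\HH(A)-\II(A;B).
\end{gather*}
Let $\PP$ be the set of primes and $\NN=\{0,1,2,\dots\}$. Since $0$ divides no positive integer, a positive integer $k$ vanishes in a field of characteristic $p\in\PP\cup\{0\}$ exactly when $p\mid k$.

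\begin{defn}
A \emph{form} in $n$ variables is an expression $L=\sum_{S\subseteq[n]}\alpha_S\HH(A_S)$ with real coefficients. It is \emph{integral} if the coefficients are integers. The inequality $L\ge0$ \emph{holds over} $\FF$ if it is true for all subspaces $A_1,\dots,A_n$ of all vector spaces over $\FF$. Its \emph{characteristic set} is the set of $p\in\PP\cup\{0\}$ such that it holds over every field of characteristic $p$.
\end{defn}

The next fact is standard.

\begin{prop}\label{prop:char}
Whether $L\ge0$ holds over $\FF$ depends only on the characteristic of $\FF$. If it fails in characteristic $0$, its characteristic set is finite.
\end{prop}
\begin{proof}
Write bases of the subspaces in a counterexample as the columns of one matrix. Its entries and the inverses of its nonzero minors generate a finitely generated algebra over the prime field $\FF_0$. By the Nullstellensatz, this algebra maps to a finite extension of $\FF_0$, and the map preserves the ranks of all submatrices. Restriction of scalars multiplies all dimensions by the same number and gives a counterexample over $\FF_0$. Extension of scalars gives one over every field containing $\FF_0$. If $\FF_0=\mathbb{Q}$, clear denominators and reduce modulo any prime that divides no nonzero minor.
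\end{proof}

Since $A\cap B$ has codimension $\HH(A\mid B)$ in $A$, each of the numbers
\begin{gather*}
\HH(A\mid C)-\HH(B\mid C),\qquad \II(A;C)-\II(B;C),\\
\HH(A+C\mid B+C),\qquad \HH(A\cap C\mid B\cap C),\qquad \HH(gA\mid gB)
\end{gather*}
is at most $\HH(A\mid B)$, for any subspace $C$ and linear map $g$. Hence
\[
d(A,B):=\HH(A\mid B)+\HH(B\mid A)
\]
is a metric, and sums, intersections, linear images and dimension are $1$-Lipschitz in each argument. We use these facts without further comment.

A \emph{pair form} in variables $U_1,\dots,U_n$ is a form $L=\sum_{i\le j}\alpha_{ij}\II(U_i;U_j)$. We put $\|L\|=\sum|\alpha_{ij}|$. The forms $\HH(U_i)$, $\HH(U_i,U_j)$ and $\HH(U_i\mid U_j)$ are pair forms. We say that $C$ \emph{splits along} $(A,B)$ if $A\cap B=O$ and $C=(C\cap A)+(C\cap B)$. To each of the following conditions we attach an integral pair form, called its \emph{penalty}.
\[
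\begin{array}{l|l}
\text{condition}&\text{penalty}\\\hline
A\le B&\HH(A\mid B)\\
A=B&d(A,B)\\
A\cap B=O&\II(A;B)\\
C=A+B&2\HH(A\mid C)+2\HH(B\mid C)+\HH(C)-\HH(A,B)\\
C=A\cap B&2\HH(C\mid A)+2\HH(C\mid B)+\II(A;B)-\HH(C)\\
C\text{ splits along }(A,B)&\HH(C)-\II(C;A)-\II(C;B)+\II(A;B)
\end{array}
\]
The condition $C=A\oplus B$ abbreviates the two conditions $C=A+B$ and $A\cap B=O$.

\begin{lem}\label{lem:pen}
Each penalty is nonnegative and vanishes when its condition holds. The last three penalties are at least the distance from $C$ to $A+B$, to $A\cap B$, and to $(C\cap A)+(C\cap B)$, respectively.
\end{lem}
\begin{proof}
The vanishing is immediate. The three distances equal
\begin{gather*}
2\HH(A+B\mid C)+\HH(C)-\HH(A,B),\qquad 2\HH(C\mid A\cap B)+\II(A;B)-\HH(C),\\
\HH(C)-\II(C;A)-\II(C;B)+\HH(A\cap B\cap C).
\end{gather*}
Now use $\HH(A+B\mid C)\le\HH(A\mid C)+\HH(B\mid C)$, $\HH(C\mid A\cap B)\le\HH(C\mid A)+\HH(C\mid B)$ and $\HH(A\cap B\cap C)\le\II(A;B)$.
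\end{proof}

\section{Secret Sharing}

A few participants can store many secrets, one for each coalition of a given size. Let $\ell\ge2$ and $n\le\binom{\ell}{\lfloor\ell/2\rfloor}$, and fix distinct sets $S_1,\dots,S_n\subseteq[\ell]$ of size $\lfloor\ell/2\rfloor$. The following lemma is additive sharing \cite{BL}, written in terms of subspaces. The secrets $U_i$ need not be independent.

\begin{lem}\label{lem:share}
For any subspaces $U_1,\dots,U_n$ of $V$ there are a vector space $V'$ and subspaces $A_1,\dots,A_\ell$ of $V\oplus V'$ such that
\[
A_S\cap V=\sum_{i:\,S_i\subseteq S}U_i\qquad\text{for all }S\subseteq[\ell].
\]
In particular, $A_{S_i}\cap V=U_i$.
\end{lem}
\begin{proof}
Choose $j_i\in S_i$. Let $V'$ be the direct sum of copies of the spaces $U_i$, one for each pair $(i,j)$ with $j\in S_i\setminus\{j_i\}$, and let $f_{ij}:U_i\to V'$ be the inclusion of that copy. Put
\[
f_{ij_i}(u)=u-\sum_{j\in S_i\setminus\{j_i\}}f_{ij}(u),\qquad A_j=\sum_{i:\,j\in S_i}f_{ij}(U_i).
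\]
The elements of $A_S$ are the sums $\sum_i\sum_{j\in S_i}f_{ij}(u_{ij})$ with $u_{ij}\in U_i$ and $u_{ij}=0$ for $j\notin S$. Such a sum lies in $V$ exactly when, for each $i$, all $u_{ij}$ have a common value $u_i$. It then equals $\sum_iu_i$. Here $u_i$ is arbitrary if $S_i\subseteq S$, and is zero otherwise.
\end{proof}

We use two groups of participants, with shares $A_1,\dots,A_\ell$ and $B_1,\dots,B_\ell$. For a pair form $L=\sum_{i\le j}\alpha_{ij}\II(U_i;U_j)$, define the following forms in these $2\ell$ variables:
\begin{align*}
L^*&:=\sum_{i\le j}\alpha_{ij}\II(A_{S_i};B_{S_j}),\\
\Omega&:=\sum_i\left[\II(A_{S_i};B_{[\ell]})+\II(A_{[\ell]};B_{S_i})-2\II(A_{S_i};B_{S_i})\right].
\end{align*}

\begin{prop}\label{prop:compress}
Over any field, the following statements hold.
\begin{description}
\item[(i)] For all shares $(A,B)$ we have $\Omega\ge0$, and there are subspaces $U_1,\dots,U_n$ such that $|L^*(A,B)-L(U)|\le\|L\|\,\Omega$ for every pair form $L$.
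\item[(ii)] For all subspaces $U_1,\dots,U_n$ there are shares $(A,B)$ such that $\Omega=0$ and $L^*(A,B)=L(U)$ for every pair form $L$.
\end{description}
\end{prop}
\begin{proof}
(i) Put $U_i=A_{S_i}\cap B_{[\ell]}$ and $U_i'=A_{[\ell]}\cap B_{S_i}$. Then $U_i\cap U_j'=A_{S_i}\cap B_{S_j}$. Hence $\Omega=\sum_jd(U_j,U_j')$, and
\[
|\II(A_{S_i};B_{S_j})-\II(U_i;U_j)|\le d(U_j,U_j')\le\Omega.
\]

(ii) Apply Lemma \ref{lem:share} twice inside $V\oplus V'\oplus V''$, with $A_j\le V\oplus V'$ and $B_j\le V\oplus V''$. Every intersection $A_S\cap B_{S'}$ lies in $V$. Therefore $A_{S_i}\cap B_{S_j}=U_i\cap U_j$ and $A_{S_i}\cap B_{[\ell]}=A_{[\ell]}\cap B_{S_i}=U_i$.
\end{proof}

\section{Producing inequalities}

Our guide is a family of integer matrices. Let $\Sigma$ be an alphabet with $s$ letters. For each $b\in\Sigma$ take a number $\varepsilon_b\in\{0,1\}$ and an $r\times r$ matrix $K_b$ with entries in $\NN$. Take also a column $c\in\NN^r$ and a diagonal matrix $\Lambda$ with positive integer diagonal entries $\lambda_1,\dots,\lambda_r$. Put
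\[
N_b=\Lambda^{-1}K_b,\qquad N=\sum_{b\in\Sigma}N_b.
\]
We call these data \emph{admissible} if $N$ has no zero row and has spectral radius less than $1$. For a word $w=b_1\cdots b_j$, of length $|w|=j\ge0$, define
\[
N_w=N_{b_1}\cdots N_{b_j},\qquad \mu(w)=N_w\Lambda^{-1}c,\qquad \kappa(w)=1+\varepsilon_{b_1}+\dots+\varepsilon_{b_j}.
\]
Writing $\emptyset$ for the empty word, we have
\begin{equation}\label{eq:mu}
\Lambda\mu(\emptyset)=c,\qquad \Lambda\mu(bw)=K_b\,\mu(w).
\end{equation}

We recall how subspaces encode operators. Let $E_1,E_2,E_3$ be the coordinate copies of a vector space $W$ in $W^3$, put $E_{ij}=E_i+E_j$, and identify $W$ with $E_1$. For an operator $x$ on $W$, let $[x]_{ij}$ be the space of vectors that have some $v\in W$ in position $i$, have $-xv$ in position $j$, and have $0$ in the remaining position. Then $[1]_{ij}=[1]_{ji}$ and $d([x]_{ij},[y]_{ij})=2\rank(x-y)$. Direct calculation gives
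\begin{align}
[yx]_{ik}&=\big([x]_{ij}+[y]_{jk}\big)\cap E_{ik}\qquad\text{for }\{i,j,k\}=\{1,2,3\},\label{eq:prod}\\
[x+1]_{12}&=\Big(\big(([x]_{12}+E_3)\cap([1]_{13}+E_2)\big)+[1]_{23}\Big)\cap E_{12},\label{eq:plus}\\
xY&=\Big(\big((Y+[x]_{12})\cap E_2\big)+[1]_{12}\Big)\cap E_1\qquad\text{for }Y\le W.\label{eq:image}
\end{align}
Since $[x]_{1j}\cap E_1=\ker x$, we also have
\begin{equation}\label{eq:out}
\HH(xY)=\HH(Y\mid[x]_{1j})\qquad\text{for }Y\le W,\ j=2,3.
\end{equation}

Fix admissible data and a set of symbols $\mathcal{X}=\{a_b:b\in\Sigma\}\cup\{h,z\}$. We define, in four steps, a finite system of subspace variables and of conditions of the kinds listed in Section 2. To \emph{compute} an expression means to introduce one new variable for each $+$ and each $\cap$ in it, together with the condition that defines that variable.

\medskip
\textbf{Step 1: the frame.} Introduce the $s+10$ variables $E_1$, $E_2$, $E_3$, $E_{12}$, $E_{13}$, $E_{23}$, $J_{12}$, $J_{23}$ and $G_x$ ($x\in\mathcal{X}$), with the conditions
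\begin{gather*}
E_{ij}=E_i\oplus E_j\quad(ij=12,13,23),\qquad E_{12}\cap E_3=O,\\
E_{ij}=J_{ij}\oplus E_i=J_{ij}\oplus E_j\quad(ij=12,23),\qquad E_{12}=G_x\oplus E_2\quad(x\in\mathcal{X}).
\end{gather*}
Their \emph{intended values} are the coordinate spaces, $J_{ij}=[1]_{ij}$ and $G_x=[x]_{12}$, where the symbols in $\mathcal{X}$ stand for operators on $W$.

\medskip
\textbf{Step 2: the operators.} Using \eqref{eq:prod} and \eqref{eq:plus}, compute the following variables, which are named after their intended values:
\begin{itemize}
\item $[1]_{13}$, from $J_{12}$ and $J_{23}$ (two variables);
\item for each $x\in\mathcal{X}$, first $[x]_{13}$ from $G_x$ and $J_{23}$, and then $[x]_{23}$ from $J_{12}=[1]_{21}$ and $[x]_{13}$ (four variables for each $x$);
\item $[h+1]_{12}$, and then $Z:=[z(h+1)]_{13}$ (seven variables);
\item $[ha_b]_{13}$ and $[a_b(h+\varepsilon_b)]_{13}$ (four variables for each $b\in\Sigma$).
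\end{itemize}
This uses $8s+17$ variables. Impose the conditions
\begin{equation}\label{eq:comm}
[ha_b]_{13}=[a_b(h+\varepsilon_b)]_{13}\qquad(b\in\Sigma).
\end{equation}

\textbf{Step 3: operations on nodes.} An \emph{envelope} is a variable that is required to split along $(E_1,J_{12})$ and along $(E_2,G_x)$ for every $x\in\mathcal{X}$. A \emph{node} is a variable $Y$ accompanied by its own envelope $R_Y$, with the conditions $Y\le E_1$ and $Y\le R_Y$. We allow four operations.
\begin{itemize}
\item The \emph{image} $a_bY$ is the node computed by \eqref{eq:image}, with a new envelope (five variables).
\item A \emph{link} between nodes $Y$ and $Y'$ consists of a new envelope $D$ and a new variable $C$, with $C=Y+D=Y'+D$ and $D\cap R_Y=D\cap R_{Y'}=O$ (two variables).
\item To form the \emph{sum} $Y\boxplus Y'$, where $Y=Y'$ is allowed, take a new node $Y''$, link it to $Y'$, and require $R_Y\cap R_{Y''}=O$. Then $Y\boxplus Y'$ is a new node, required to equal $Y+Y''$ (six variables in all).
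\item A \emph{comparison} of two nodes is a new node linked to both (six variables in all).
\end{itemize}

\textbf{Step 4: the recursion.} Introduce nodes $X,M_1,\dots,M_r$, impose $X\le G_h$, and form all the images $a_bM_j$. For each $i\in[r]$, build and compare the two nodes
\begin{equation}\label{eq:rec}
\lambda_i\cdot M_i\qquad\text{and}\qquad c_i\cdot X+\sum_{b\in\Sigma}\sum_{j\in[r]}(K_b)_{ij}\cdot a_bM_j.
\end{equation}
The multiples and sums in \eqref{eq:rec} are formed by repeated use of $\boxplus$, and intermediate nodes may be reused. Terms with coefficient zero are omitted; at least one term remains because $N$ has no zero row.

\medskip
If $\boxplus$ is used $\alpha$ times, the system has
\begin{equation}\label{eq:count}
n=(s+10)+(8s+17)+(2r+2)+5sr+6\alpha+6r=29+9s+8r+5sr+6\alpha
\end{equation}
variables. We associate with it the integral pair forms
\[
\Delta:=\text{the sum of all penalties},\qquad \varphi_i:=\HH(M_i\mid G_z),\qquad \psi_i:=\HH(M_i\mid Z).
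\]

In the next three lemmas we fix an arbitrary assignment of subspaces to the $n$ variables, over a field of characteristic $p\ge0$, and $\Delta$ denotes the value at this assignment. The constants implied by $O(\cdot)$ depend only on the system. In particular, they do not depend on the field, the assignment or any word.

\begin{lem}\label{lem:correct}
One can move every variable by a distance $O(\Delta)$ so that, for some space $W$ and operators $a_b,h,z$ on $W$:
\begin{description}
\item[(i)] the variables of Steps 1 and 2 have their intended values;
\item[(ii)] every node is a subspace of $W$, and the node $a_bM_j$ is the image of $M_j$ under $a_b$.
\end{description}
After this change every penalty is $O(\Delta)$, and $\varphi_i$, $\psi_i$ have changed by $O(\Delta)$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:pen} and Step 1, both $\II(E_1;E_2)$ and $\II(E_1+E_2;E_3)$ are $O(\Delta)$. The conditions on $J_{12}$ and $J_{23}$ show that the dimensions of $E_1,E_2,E_3$ differ by $O(\Delta)$. Passing to subspaces of codimension $O(\Delta)$, we make these three spaces independent and of equal dimension. Reset $E_{ij}=E_i\oplus E_j$.

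Let $G$ be $J_{12}$ or one of the $G_x$. Then $\HH(G\mid E_{12})$, $\II(G;E_2)$ and $\HH(G)-\HH(E_1)$ are $O(\Delta)$. Take a complement of $G\cap E_2$ in $G\cap E_{12}$ and enlarge it to a complement of $E_2$ in $E_{12}$. This moves $G$ by $O(\Delta)$ and makes it the graph of a linear map $E_1\to E_2$. For $J_{12}$, the kernel $J_{12}\cap E_1$ of this map has dimension $O(\Delta)$, so adding a map of rank $O(\Delta)$ makes it bijective. In the same way we make $J_{23}$ the graph of a bijection $E_2\to E_3$. The negatives of these two bijections identify $E_1,E_2,E_3$ with one space $W$. Then $J_{ij}=[1]_{ij}$ and $G_x=[x]_{12}$ for suitable operators $x$.

Intersect each node with $E_1$, which moves it by $O(\Delta)$. Finally, recompute the variables of Step 2 and those used for the images. Each is obtained by a fixed number of sums and intersections, so by Lemma \ref{lem:pen} and induction it moves by $O(\Delta)$. The last sentence of the lemma holds because every fixed form is Lipschitz.
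\end{proof}

We now work with the corrected assignment, keeping the original value of $\Delta$. A \emph{monomial} $g$ is a product of factors from $\mathcal{X}\cup\{h+1\}$, and $|g|\ge1$ denotes the number of factors.

\begin{lem}\label{lem:add}
Let $g$ be a monomial. If the nodes $Y,Y'$ are linked or compared, then
\[
\HH(gY)=\HH(gY')+O(|g|\Delta).
\]
For every sum in the system,
\[
\HH\big(g(Y\boxplus Y')\big)=\HH(gY)+\HH(gY')+O(|g|\Delta).
\]
\end{lem}
\begin{proof}
For an envelope $R$, put $P=\{v:(v,0,0)\in R\}$ and $P'=\{v:(0,v,0)\in R\}$. Let $x\in\mathcal{X}$. By Lemma \ref{lem:pen}, all $v$ in a subspace of codimension $O(\Delta)$ of $P$ satisfy $(v,0,0)\in(R\cap E_2)+(R\cap G_x)$. The only possible decomposition is $(0,xv,0)+(v,-xv,0)$, so $xv\in P'$. Hence $\HH(xP\mid P')=O(\Delta)$. Likewise, splitting along $(E_1,J_{12})$ and the decomposition $(0,v,0)=(v,0,0)+(-v,v,0)$ give $\HH(P'\mid P)=O(\Delta)$.

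Thus $\HH(xP\mid P)=O(\Delta)$ for $x\in\mathcal{X}$, and also for $x=h+1$ because $(h+1)P\le hP+P$. From $\HH(xgP\mid P)\le\HH(gP\mid P)+\HH(xP\mid P)$ we obtain $\HH(gP\mid P)=O(|g|\Delta)$. For any $Y\le W$ we have $\HH(Y\mid P)=\HH(Y\mid R)$, and therefore
\[
\HH(gY\mid R)\le\HH(Y\mid R)+O(|g|\Delta).
\]
It follows that, for subspaces $Y_1,Y_2\le W$ and envelopes $R_1,R_2$,
\begin{equation}\label{eq:indep}
\II(gY_1;gY_2)\le\II(R_1;R_2)+\HH(Y_1\mid R_1)+\HH(Y_2\mid R_2)+O(|g|\Delta).
\end{equation}

Consider a link, and put $D_1=D\cap E_1$. We have $d(Y+D,Y'+D)=O(\Delta)$. Intersecting with $E_1$ and using the modular law gives $d(Y+D_1,Y'+D_1)=O(\Delta)$. So the dimensions of $gY+gD_1$ and $gY'+gD_1$ differ by $O(\Delta)$. By \eqref{eq:indep}, these dimensions are $\HH(gY)+\HH(gD_1)$ and $\HH(gY')+\HH(gD_1)$, up to $O(|g|\Delta)$. This proves the claim for links, and hence for comparisons.

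For a sum, $Y\boxplus Y'$ is within $O(\Delta)$ of $Y+Y''$. Apply \eqref{eq:indep} to $Y$ and $Y''$, and use the link between $Y''$ and $Y'$.
\end{proof}

The error in Lemma \ref{lem:add} grows linearly with $|g|$, while the powers of $N$ decay exponentially. This allows us to control all words at once. For $w=b_1\cdots b_j$, write $a_w=a_{b_1}\cdots a_{b_j}$.

\begin{lem}\label{lem:series}
Put $m(w)=\HH(za_wX)\ge0$. Then, for each $i\in[r]$,
\[
\varphi_i=\sum_w\mu_i(w)m(w)+O(\Delta),\qquad
\psi_i=\sum_{w:\,p\nmid\kappa(w)}\mu_i(w)m(w)+O(\Delta),
\]
and both series converge.
\end{lem}
\begin{proof}
For a monomial $g$, let $\rho(g)$ be the column with entries $\HH(gM_i)$. Lemma \ref{lem:add}, applied to \eqref{eq:rec}, gives
\[
\rho(g)=\HH(gX)\,\Lambda^{-1}c+\sum_bN_b\,\rho(ga_b)+\eta(g),
\]
where the entries of $\eta(g)$ are $O(|g|\Delta)$. Iterating $j$ times, we get
\[
\rho(g)=\sum_{|w|<j}\HH(ga_wX)\,\mu(w)+\sum_{|w|<j}N_w\,\eta(ga_w)+\sum_{|w|=j}N_w\,\rho(ga_w).
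\]
The matrices $N_w$ are nonnegative, $\sum_{|w|=j}N_w=N^j$, and $\sum_j(j+2)N^j$ converges. All the dimensions involved are at most $\dim W$. Hence, as $j\to\infty$, the first sum converges and the third tends to zero. If $|g|\le2$, the second is $O(\Delta)$, uniformly in $j$. Thus
\begin{equation}\label{eq:series}
\HH(gM_i)=\sum_w\mu_i(w)\HH(ga_wX)+O(\Delta)\qquad\text{for }|g|\le2.
\end{equation}
By \eqref{eq:out}, the case $g=z$ is the formula for $\varphi_i$.

The condition $X\le G_h$ gives $\HH(hX)=O(\Delta)$. Condition \eqref{eq:comm} shows that the operator $\delta_b=ha_b-a_b(h+\varepsilon_b)$ has rank $O(\Delta)$. From the identity
\[
\big(h+1-\kappa(bw)\big)a_{bw}=a_b\big(h+1-\kappa(w)\big)a_w+\delta_ba_w
\]
we see by induction that $\big(h+1-\kappa(w)\big)a_wX$ has dimension $O((|w|+1)\Delta)$. So the restrictions to $X$ of $z(h+1)a_w$ and $\kappa(w)za_w$ differ by a map of rank $O((|w|+1)\Delta)$. The second restriction has rank $m(w)$ if $p\nmid\kappa(w)$, and rank $0$ otherwise. Substitute this in \eqref{eq:series} with $g=z(h+1)$. Since $\sum_w(|w|+1)\mu_i(w)$ converges, the errors add up to $O(\Delta)$. By \eqref{eq:out}, this is the formula for $\psi_i$.
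\end{proof}

Conversely, each single term of these series can be realized with no error.

\begin{lem}\label{lem:witness}
For every word $u$ and every field $\FF$ of characteristic $p\ge0$, there are a positive integer $q$ and an assignment over $\FF$ such that $\Delta=0$ and, for all $i$,
\[
\varphi_i=q\mu_i(u),\qquad
\psi_i=\begin{cases}q\mu_i(u)&\text{if }p\nmid\kappa(u),\\0&\text{if }p\mid\kappa(u).\end{cases}
\]
\end{lem}
\begin{proof}
Let $\Pi$ be the space with a basis $(e_w)$ indexed by the suffixes $w$ of $u$, including $\emptyset$ and $u$. Define
\[
a_be_w=\begin{cases}e_{bw}&\text{if $bw$ is a suffix of $u$},\\0&\text{otherwise},\end{cases}
\qquad he_w=(\kappa(w)-1)e_w,
\]
and let $z$ fix $e_u$ and annihilate the other basis vectors. Then $ha_b=a_b(h+\varepsilon_b)$. Let $W$ be a direct sum of sufficiently many copies of $\Pi$, called \emph{blocks}, with the operators acting on each block. The intended values satisfy all the conditions of Steps 1 and 2. If $P\le W$ is invariant under all the operators, then $P\oplus P\oplus O$ satisfies the conditions for an envelope.

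A \emph{standard node} is obtained by choosing a set of blocks, its \emph{support}, and one basis vector in each of them. The node is the span of the chosen vectors. Its envelope is $P\oplus P\oplus O$, where $P$ is the sum of the blocks in the support. Its \emph{type} assigns to each suffix $w$ the number of blocks in which $e_w$ was chosen.

Two standard nodes $Y,Y'$ with the same type and disjoint supports can be linked. Indeed, match their blocks so that the chosen vectors correspond. Let $D_1$ be spanned by the differences of corresponding vectors in matched blocks, and put $D=D_1\oplus D_1\oplus O$. The space $D_1$ is invariant, $Y+D=Y'+D$, and $D$ meets both envelopes trivially.

By placing each new copy on unused blocks, we can therefore realize every sum of standard nodes, and the types add. In the same way we can realize every comparison of two standard nodes of the same type. The image $a_bY$ of a standard node is standard. Its type at a suffix $bw$ is the type of $Y$ at $w$, and it is zero at the other suffixes.

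Choose $q$ so that $q\mu_i(w)$ is an integer for every $i$ and every suffix $w$. Let $X$ have type $q$ at $\emptyset$ and $0$ elsewhere; then $X\le G_h$. Let $M_i$ have type $w\mapsto q\mu_i(w)$. By \eqref{eq:mu}, the two nodes in \eqref{eq:rec} have the same type. Hence all the conditions can be satisfied using finitely many blocks. Finally, $\HH(zM_i)=q\mu_i(u)$ and $z(h+1)=\kappa(u)z$, so \eqref{eq:out} gives the stated values.
\end{proof}

We now store the $n$ variables in shares.

\begin{prop}\label{prop:machine}
Fix admissible data, let $n$ be as in \eqref{eq:count}, and suppose that $n\le\binom{\ell}{\lfloor\ell/2\rfloor}$. There are integral forms $\Phi_1,\dots,\Phi_r$, $\Psi_1,\dots,\Psi_r$ and $\Xi$ in $2\ell$ variables with the following properties, for all $\beta\in\mathbb{R}^r$, all $\gamma\ge\max_i|\beta_i|$ and all fields $\FF$ of characteristic $p\ge0$.
\begin{description}
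\item[(i)] The inequality $\sum_i\beta_i\Phi_i+\gamma\Xi\ge0$ holds over $\FF$ if and only if $\beta\cdot\mu(w)\ge0$ for every word $w$ with $p\mid\kappa(w)$.
\item[(ii)] The inequality $\sum_i\beta_i\Psi_i+\gamma\Xi\ge0$ holds over $\FF$ if and only if $\beta\cdot\mu(w)\ge0$ for every word $w$ with $p\nmid\kappa(w)$.
\end{description}
\end{prop}
\begin{proof}
With the notation of Section 3 and a positive integer $C_0$ to be chosen, put
\[
\Phi_i=(\varphi_i-\psi_i)^*,\qquad \Psi_i=\psi_i^*,\qquad \Xi=C_0\big(\Delta^*+(\|\Delta\|+1)\Omega\big).
\]
Given arbitrary shares, let $U$ be the assignment provided by Proposition \ref{prop:compress}(i). Then $\Xi\ge C_0(\Delta(U)+\Omega)$. By that proposition and Lemma \ref{lem:series}, there are numbers $m(w)\ge0$ such that
\begin{align*}
\sum_i\beta_i\Phi_i&=\sum_{w:\,p\mid\kappa(w)}\big(\beta\cdot\mu(w)\big)m(w)+\gamma\,O(\Delta(U)+\Omega),\\
\sum_i\beta_i\Psi_i&=\sum_{w:\,p\nmid\kappa(w)}\big(\beta\cdot\mu(w)\big)m(w)+\gamma\,O(\Delta(U)+\Omega).
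\end{align*}
The two implied constants depend only on the system. Taking $C_0$ at least as large as both proves the ``if'' statements.

Suppose now that $\beta\cdot\mu(u)<0$ for some word $u$. Apply Proposition \ref{prop:compress}(ii) to the assignment of Lemma \ref{lem:witness}. The resulting shares satisfy $\Xi=0$. If $p\mid\kappa(u)$, the left side of the inequality in (i) is $q\,\beta\cdot\mu(u)<0$. If $p\nmid\kappa(u)$, the same is true in (ii).
\end{proof}

Two choices of matrices give the main theorem. For $\theta\in[0,1]$, define
\[
T(\theta):=\{k\ge1:\ j<2^k\theta<j+1\text{ for some odd integer }j\}.
\]
If $\theta$ is not a dyadic rational, $T(\theta)$ is the set of positions of the digit $1$ in its binary expansion.

\begin{thm}\label{thm:main}
\leavevmode
\begin{description}
\item[(a)] There are fixed integral forms $\Phi_i,\Psi_i$ $(i=1,2,3)$ and $\Xi$ in $18$ variables such that, for every positive integer $t$ and every field $\FF$, the inequality
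\begin{equation}\label{eq:A1}
(2t-3)\Phi_2\le t(t-2)\Phi_1+2\Phi_3+(t^2+1)\Xi
\end{equation}
holds over $\FF$ if and only if $\mathrm{char}(\FF)$ does not divide $t$, and the inequality
\begin{equation}\label{eq:A2}
(2t-3)\Psi_2\le t(t-2)\Psi_1+2\Psi_3+(t^2+1)\Xi
\end{equation}
holds over $\FF$ if and only if $\mathrm{char}(\FF)$ divides $t$.
\item[(b)] There are fixed integral forms $\Phi_i',\Psi_i'$ $(i=1,2,3)$ and $\Xi'$ in $20$ variables such that, for every real $\theta\in[0,1]$ and every field $\FF$, the inequality
\begin{equation}\label{eq:B1}
\theta\,\Phi_2'\le\theta^2\Phi_1'+\Phi_3'+\Xi'
\end{equation}
holds over $\FF$ if and only if $\mathrm{char}(\FF)$ divides no element of $T(\theta)$, and the inequality
\begin{equation}\label{eq:B2}
\theta\,\Psi_2'\le\theta^2\Psi_1'+\Psi_3'+\Xi'
\end{equation}
holds over $\FF$ if and only if $\mathrm{char}(\FF)$ divides every element of $T(\theta)$.
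\end{description}
\end{thm}
\begin{proof}
In both parts $r=3$ and every $\varepsilon_b$ equals $1$, so $\kappa(w)=|w|+1$.

To prove (a), take one letter $b$ and
\[
K_b=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}2&0&0\\0&2&0\\0&0&2\end{pmatrix},\qquad
c=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
The spectral radius of $N$ is $1/2$, and the data are admissible. Each of the six nodes in \eqref{eq:rec} has two summands, so $\alpha=6$. By \eqref{eq:count}, $n=113\le126=\binom94$, and we may take $\ell=9$. For the word $w$ of length $j$,
\[
\mu(w)=2^{-j-1}\Big(1,\ j,\ \tbinom j2\Big)^{T}.
\]
Take $\beta=(t(t-2),\,3-2t,\,2)$ and $\gamma=t^2+1$. Then
\[
\beta\cdot\mu(w)=2^{-\kappa(w)}\big((\kappa(w)-t)^2-1\big),
\]
which is negative exactly when $\kappa(w)=t$. Proposition \ref{prop:machine} gives (a).

To prove (b), take $\Sigma=\{0,1\}$ and
\[
K_b=\begin{pmatrix}1&0&0\\2b&1&0\\b&b&1\end{pmatrix},\qquad
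\Lambda=\begin{pmatrix}3&0&0\\0&6&0\\0&0&12\end{pmatrix},\qquad
c=\begin{pmatrix}1\\3\\2\end{pmatrix}.
\]
The matrix $N$ is triangular with diagonal $2/3,\,1/3,\,1/6$, so the data are admissible. The nodes $3\cdot M_1$, $6\cdot M_2$ and $12\cdot M_3$ need $2$, $3$ and $4$ sums, following the chain $1,2,3,6,12$. The three nodes on the right of \eqref{eq:rec} have $3$, $7$ and $6$ summands. Thus $\alpha=9+13=22$. By \eqref{eq:count}, $n=233\le252=\binom{10}{5}$, and we may take $\ell=10$.

For a word $w$, let $x_w$ be the number with binary expansion $0.w1$, and put $y_w=x_w+2^{-\kappa(w)}$. We claim that
\[
\mu(w)=3^{-\kappa(w)}\big(1,\ x_w+y_w,\ x_wy_w\big)^{T}.
\]
For the empty word both sides equal $(1/3,\,1/2,\,1/6)^T$. Moreover $x_{bw}=(x_w+b)/2$ and $y_{bw}=(y_w+b)/2$, so
\[
x_{bw}+y_{bw}=\frac{2b+(x_w+y_w)}{2},\qquad x_{bw}y_{bw}=\frac{b+b(x_w+y_w)+x_wy_w}{4}.
\]
The claim follows from \eqref{eq:mu} by induction. With $\beta=(\theta^2,-\theta,1)$ and $\gamma=1$ we obtain
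\[
\beta\cdot\mu(w)=3^{-\kappa(w)}(\theta-x_w)(\theta-y_w),
\]
which is negative exactly when $x_w<\theta<y_w$. As $w$ runs over the words with $\kappa(w)=k$, the interval $(x_w,y_w)$ runs over the intervals $(j/2^k,(j+1)/2^k)$ with $j$ odd and $0<j<2^k$. Hence
\[
\{\kappa(w):\beta\cdot\mu(w)<0\}=T(\theta),
\]
and Proposition \ref{prop:machine} gives (b).
\end{proof}

\section{Examples and applications}

We first choose the parameters so as to obtain a prescribed set of characteristics.

\begin{cor}\label{cor:all}
A set $\mathcal{C}\subseteq\PP\cup\{0\}$ is the characteristic set of an inequality with real coefficients if and only if $\mathcal{C}$ is finite or contains $0$. In that case $20$ variables suffice. In particular, for every $P\subseteq\PP$ there is an inequality in $20$ variables, with real coefficients, that holds over a finite field exactly when its characteristic is in $P$.
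\end{cor}
\begin{proof}
The condition is necessary by Proposition \ref{prop:char}. If $\mathcal{C}$ is a finite set of primes, use \eqref{eq:A2} with $t$ equal to their product, where the empty product is $1$. Suppose that $0\in\mathcal{C}$, and let $Q=\PP\setminus\mathcal{C}$. If $Q$ is finite, use \eqref{eq:A1} with $t=\prod_{q\in Q}q$. If $Q$ is infinite, put
\[
\theta=\sum_{q\in Q}2^{-q}.
\]
This binary expansion has infinitely many zeros and infinitely many ones, so $T(\theta)=Q$. Hence \eqref{eq:B1} has characteristic set $\mathcal{C}$. For the last statement take $\mathcal{C}=P\cup\{0\}$.
\end{proof}

For example, let $\theta=2^{-3}+2^{-7}+2^{-11}+2^{-19}+\cdots$, where the exponents run over the primes congruent to $3$ modulo $4$. Then \eqref{eq:B1} holds over $\mathrm{GF}(p)$ exactly when $-1$ is a square modulo $p$.

Let $\mathcal{K}_p(n)$ be the closed convex cone generated by the vectors $(\HH(A_S))_{S\subseteq[n]}$ of $n$ subspaces over fields of characteristic $p$.

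\begin{cor}
For each $n\ge18$, no one of the cones $\mathcal{K}_p(n)$, $p\in\PP\cup\{0\}$, contains another. If $p$ is prime, $\mathcal{K}_p(n)$ is not even contained in the closed convex hull of the union of all the others.
\end{cor}
\begin{proof}
Let $p$ be prime and take $t=p$. Inequality \eqref{eq:A1} holds on every cone except $\mathcal{K}_p(n)$, and inequality \eqref{eq:A2} holds only on $\mathcal{K}_p(n)$.
\end{proof}

There are only countably many integral forms, so Corollary \ref{cor:all} cannot hold with integer coefficients. The next result says exactly which sets remain.

\begin{cor}\label{cor:int}
There is an absolute constant $n_0$ such that the following are equivalent for $\mathcal{C}\subseteq\PP\cup\{0\}$.
\begin{description}
\item[(i)] $\mathcal{C}$ is the characteristic set of an inequality with integer coefficients.
\item[(ii)] $\mathcal{C}$ is the characteristic set of such an inequality in $n_0$ variables.
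\item[(iii)] Either $\mathcal{C}$ is a finite set of primes, or $0\in\mathcal{C}$ and $\PP\setminus\mathcal{C}$ is computably enumerable.
\end{description}
\end{cor}
\begin{proof}
Clearly (ii) implies (i). Assume (i). If $0\notin\mathcal{C}$, then $\mathcal{C}$ is finite by Proposition \ref{prop:char}. By the same proposition, we can enumerate $\PP\setminus\mathcal{C}$ by searching for counterexamples over all the fields $\mathrm{GF}(p)$. This proves (iii).

Assume (iii). Finite sets of primes are covered by \eqref{eq:A2}, so let $0\in\mathcal{C}$. We use the existence of a universal Diophantine equation \cite{Mat}: there is a polynomial $F(e,y_1,\dots,y_s)$ with integer coefficients such that every computably enumerable set of positive integers equals
\[
Q_e=\{y_1+1:\ y\in\NN^s,\ F(e,y)=0\}
\]
for some $e\in\NN$.

Take $\Sigma=[s]$, with $\varepsilon_1=1$ and $\varepsilon_b=0$ for $b>1$. Let $\nu(y)$ be the column of all monomials in $y_1,\dots,y_s$ of degree at most $2\deg F$. By the binomial theorem, replacing $y_b$ with $y_b+1$ turns $\nu(y)$ into $K_b\nu(y)$, where $K_b$ has entries in $\NN$ and ones on the diagonal. Put $c=\nu(0)$, and let $\Lambda$ be $\lambda$ times the identity, for an integer $\lambda$ larger than the spectral radius of $\sum_bK_b$. These data are admissible and do not depend on $e$. If $y(w)$ is the vector that counts the occurrences of each letter in $w$, then
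\[
\mu(w)=\lambda^{-|w|-1}\nu(y(w)),\qquad \kappa(w)=y_1(w)+1.
\]
Choose $e$ with $Q_e=\PP\setminus\mathcal{C}$. Let $\beta$ be the integer vector with $\beta\cdot\nu(y)=F(e,y)^2-1$, and let $\gamma=\max_i|\beta_i|$. Then $\beta\cdot\mu(w)<0$ exactly when $F(e,y(w))=0$. So the inequality of Proposition \ref{prop:machine}(i) fails in characteristic $p$ exactly when $p$ divides an element of $Q_e$, that is, when $p\notin\mathcal{C}$. Its number of variables does not depend on $\mathcal{C}$.
\end{proof}

\begin{rem}
The forms in Theorem \ref{thm:main} are given by the finite construction of Section 4. Any sufficiently large value of the constant $C_0$ works for all $t$, all $\theta$ and all fields, but we have not computed one. We do not claim that $18$ and $20$ are optimal. For small $t$ the inequalities of \cite{PM} have fewer variables, and we do not improve the bounds on information ratios derived from them there.
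\end{rem}

\end{document}
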